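# Nonparametric Confounder Selection in Additive Models: Minimax Rates and a Jump in the Required Number of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much confounding remains when a data-driven rule keeps $K$ of $p$ covariates. The covariates are independent and uniform, and $p$ is at most polynomial in the sample size $n$. The outcome is additive with a constant exposure effect. There are at most $k$ confounders, among any number of instruments and precision variables. The marginal propensity scores have Sobolev smoothness $\alpha$ and the outcome components have smoothness $\beta$. For $s=\max(\alpha,\beta)>1/4$ and $4k\le K\le p/5$, we find the minimax residual confounding up to constants. A rule built from marginal Bross scores attains it when the smoothness is known.

For fixed $k$ and $K\le p/5$, the cut-off needed for a bias of $o_P(n^{-1/2})$ is a discontinuous function of the smoothness. If $\alpha+\beta>1/2$, any $K\to\infty$ suffices. If $\alpha+\beta\le1/2$ and $s>1/4$, it is necessary and sufficient that $K\gg n^{1-2s}$, even for a single confounder. If $s\le1/4$, no rule succeeds.

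## 1 Introduction

Administrative databases record many more covariates than an investigator can adjust for. A common response is to score each covariate and keep the $K$ with the highest scores. The high-dimensional propensity score (Schneeweiss et al., 2009) does this for binary variables with the formula of Bross (1966). Haris and Platt (2021) extended the score to general variables through two univariate regressions, one for the exposure and one for the outcome. Their estimators are efficient when both regressions converge faster than $n^{-1/4}$, which roughly requires smoothness above $1/2$ for each. They leave the cut-off to the user, and they ask under what assumptions such scores give a valid ranking.

Existing work on the bias caused by selection mostly treats parametric models or particular procedures. Leeb and Pötscher (2005) showed that consistent model selection is not uniformly harmless. Double selection (Belloni et al., 2014) controls the bias when both regressions are approximately sparse, and Evans (2020) explains this geometrically. Wüthrich and Zhu (2019) bound the bias of Lasso-based methods from below. Choo et al. (2024) give sample sizes that suffice to shrink a discrete adjustment set.

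The closest nonparametric results concern other tasks. Robins et al. (2009) found the minimax rate for one expected product of two regression functions, which is the main ingredient of a Bross score. The rate for detecting one smooth function is due to Ingster (see Ingster and Suslina, 2003), and Gayraud and Ingster (2012) treat sparse additive models. To our knowledge, the optimal trade-off between the cut-off and the remaining bias has not been determined in a nonparametric model.

In this paper, we determine it in an additive model with independent covariates, when at least one regression has smoothness above $1/4$. Our lower bound covers every selection rule, including those that use the joint distribution of the data. Marginal scores attain the bound, so joint modeling cannot improve the rate. The smoothness required by Haris and Platt can therefore be relaxed considerably for the purpose of selection: one regression above $1/4$ is enough, and the other may be arbitrary. The price can be a list whose length is a power of $n$. The threshold $1/4$ cannot be lowered.

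## 2 The Limits of Confounder Selection

### 2.1 Motivation

We observe $n$ i.i.d. copies of $(O,E,C_1,\dots,C_p)$, where $O$ is the outcome and $E$ is a binary exposure. Let $\pi_j(c)=P(E=1\mid C_j=c)$, and let $e_l(c)=\sqrt2\cos(\pi lc)$ for $l\ge1$. Fix $\alpha,\beta\ge0$. We write $\mathcal M$ for the set of distributions satisfying three conditions.

**Condition 1.** The $C_j$ are i.i.d. uniform on $[0,1]$, and $1/4\le P(E=1\mid C)\le3/4$.

**Condition 2.** The outcome is
$$O=\mu+\theta E+\sum_{j=1}^p g_j(C_j)+\varepsilon,$$
where $|\mu|,|\theta|\le1$, $\int g_j=0$, $\sum_j\|g_j\|_\infty^2\le1$, and $\mathbb E(e^{u\varepsilon}\mid E,C)\le e^{u^2}$ for all real $u$.

**Condition 3.** For every $j$, the coefficients $a_{jl}=\int\pi_je_l$ and $b_{jl}=\int g_je_l$ satisfy
$$\sum_l l^{2\alpha}a_{jl}^2\le1,\qquad\sum_l l^{2\beta}b_{jl}^2\le1 .$$
The set of confounders, $T=\{j:a_j\ne0\text{ and }b_j\ne0\}$, has at most $k$ elements.

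The joint propensity score may contain arbitrary interactions, and for $\alpha=0$ it is restricted only by overlap. Neither regression needs to be sparse.

Adjustment for a set $S$ targets the overlap-weighted mean difference
$$\theta_S=\frac{\mathbb E\operatorname{Cov}(E,O\mid C_S)}{\mathbb E\operatorname{Var}(E\mid C_S)} .$$
We call $\theta_S-\theta$ the *residual confounding*. The next lemma relates it to the Bross score. All proofs are in the Web Appendices.

**Lemma 1.** *Let $\gamma_j=\langle a_j,b_j\rangle$. In $\mathcal M$,*
$$\theta_S-\theta=\frac{\sum_{j\in T\setminus S}\gamma_j}{\mathbb E\operatorname{Var}(E\mid C_S)},$$
*and the denominator lies in $[3/16,1/4]$. The difference score $\phi_j$ of Haris and Platt satisfies $\operatorname{Var}(E)\,\phi_j=\gamma_j+\theta\|a_j\|^2$.*

### 2.2 A Lower Bound for High-dimensional Selection

A *rule with cut-off $K$* is any data-dependent, possibly randomized, set $\widehat S$ with $\mathbb E_P|\widehat S|\le K$ for all $P\in\mathcal M$. This includes every top-$K$ ranking, and every testing procedure whose expected number of selections is at most $K$. Throughout, we assume
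$$1\le k\le K,\qquad 5K\le p\le n^{c_0}$$
for a fixed $c_0$. Constants depend only on $(\alpha,\beta,c_0)$ unless we say otherwise.

Put $s=\max(\alpha,\beta)$, $\underline s=\min(\alpha,\beta)$, $\sigma=\alpha+\beta$ and $\lambda=\log(p/K)$. Our rate is $r=\max(r_1,r_2,r_3)$, where
$$r_1=(nK)^{-1/2},\qquad r_3=\Big(\frac{\sqrt\lambda}{n}\Big)^{\frac{4s}{4s+1}},$$
$$r_2=\max_{1\le x\le\lambda}\ \min\left\{\Big(\frac{\sqrt x}{n}\Big)^{\frac{2\sigma}{2\sigma+1}},\ (Ke^x)^{-\frac1{4s+2}}\Big(\frac{\sqrt x}{n}\Big)^{\frac{2s}{2s+1}}\right\}.\tag{1}$$

**Theorem 1.** *Let $\bar r=r$ if $s>1/4$, and $\bar r=n^{-1/2}$ otherwise. There is $c>0$ such that, for all large $n$ and every rule with cut-off $K$,*
$$\sup_{P\in\mathcal M}P\big\{|\theta_{\widehat S}-\theta|\ge c\min(1,k\bar r)\big\}\ge\frac17 .$$

All distributions used in the proof have $\theta=0$. The bound thus holds under the spurious effect hypothesis of Bross, and in any model containing $\mathcal M$.

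### 2.3 More on the Rate

The term $r_1$ is the parametric post-selection bias. It does not involve smoothness, and we include it only to make the rate exact. Our contribution lies in the other two terms.

When $\sigma\le1/2$ and $s>1/4$, the term $r_1$ plays no role. Up to logarithmic factors there are three regimes.

| Cut-off | Rate $r$ |
|---|---|
| $K\le n^{4\underline s/(2\sigma+1)}$ | $n^{-2\sigma/(2\sigma+1)}$ |
| $n^{4\underline s/(2\sigma+1)}\le K\le n^{4s/(4s+1)}$ | $(n^{4s}K)^{-1/(4s+2)}$ |
| $K\ge n^{4s/(4s+1)}$ | $n^{-4s/(4s+1)}$ |

The first row is the rate that Robins et al. (2009) obtained for a single score-type functional over Hölder classes. In this range, a longer list does not improve the exponent. The last row is the squared detection radius of the smoother function.

The middle row has no counterpart for a single covariate. Suppose the outcome is the smoother regression. A confounder can then hide among instruments that oscillate at the same frequency as it does. Since the exposure has bounded variance, $m$ equally strong instruments each have strength at most $m^{-1/2}$. A longer list forces the confounder to hide among more, and hence weaker, instruments.

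## 3 Our Selection Framework

### 3.1 Naive Ranking

Ranking by estimates of $\phi_j$ faces two obstacles. First, $\phi_j$ contains the term $\theta\|a_j\|^2$. We would like to score the outcome $O-\theta E$ instead, but $\theta$ is unknown. Second, when $\sigma<1/2$, the scores are too hard to estimate uniformly at the accuracy we need.

We handle the first obstacle by trying every value of $\theta$. For the second, we use the fact that few covariates can have large high-frequency components. These covariates receive more basis functions, or are kept outright.

### 3.2 Efficient Selection

Split the sample into four folds of size $\lfloor n/4\rfloor$. For a variable $V$, let $\widehat V^{f}_{jl}$ be the average of $Ve_l(C_j)$ over fold $f$. Set
$$I=\lceil\log_2\lambda\rceil,\qquad x_i=\min(2^i,\lambda),\qquad L_i=(nr)^2/x_i\quad(0\le i\le I),\qquad M=r^{-1/s}.$$
Given a constant $H$, the algorithm is as follows.

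1. Let $V=E$ if $\alpha\le\beta$, and $V=O$ otherwise. Compute
$$\widehat\rho_{ji}=\sum_{L_i<l\le M}l^{-2s}\,\widehat V^1_{jl}\widehat V^2_{jl}.$$
Let $i(j)$ be the largest $i$ with $\widehat\rho_{ji}\le Hr^2$. If there is none, place $j$ in the set $F$.
2. For $j\notin F$ and $\vartheta\in\mathbb R$, let $X_j$ and $Y_j(\vartheta)$ consist of the coordinates $l\le L_{i(j)}$ of $\widehat E^3_j$ and $\widehat O^4_j-\vartheta\widehat E^4_j$. Compute
$$\Gamma_j(\vartheta)=|\langle X_j,Y_j(\vartheta)\rangle|+n^{-1/2}\big(\|X_j\|+\|Y_j(\vartheta)\|\big).$$
3. Let $S(\vartheta)=F\cup\{j\notin F:\Gamma_j(\vartheta)>Hr\}$, and return
$$\widehat S=\bigcup\big\{S(\vartheta):|S(\vartheta)|\le K/2\big\}.$$

**Comment 1.** The statistic $\Gamma_j(\vartheta)$ is an estimated Bross score for the outcome $O-\vartheta E$, up to the factor $\operatorname{Var}(E)$, plus a standard error. It uses one covariate at a time. The rule does not use $k$.

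**Comment 2.** We always have $|\widehat S|\le K$. The set $\widehat S$ is finite, so it is a union over finitely many values of $\vartheta$. Let $\vartheta_-$ and $\vartheta_+$ be the smallest and largest of them. Each $\Gamma_j$ is convex, so $S(\vartheta)\subseteq S(\vartheta_-)\cup S(\vartheta_+)$ for every $\vartheta$ in between. An unknown effect thus costs only a factor of two in the length of the list.

**Comment 3.** Multiplying regressions from separate folds follows Newey and Robins (2018), and Step 1 is in the spirit of Lepski (1990). Step 3 resembles the search over effect values used with invalid instruments (Guo, 2023).

### 3.3 Optimality of the Rule

**Theorem 2.** *Suppose that $s>1/4$ and $K\ge4k$. For every $\delta>0$ there are constants $H$ and $c_\delta$, depending also on $\delta$, such that for all large $n$ the rule of Section 3.2 satisfies*
$$\sup_{P\in\mathcal M}P\big\{|\theta_{\widehat S}-\theta|>c_\delta\min(1,kr)\big\}\le\delta .$$

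Together, the theorems show that $\min(1,kr)$ is the minimax rate in probability. We say that confounding is *negligible* for a sequence of rules if $\sqrt n(\theta_{\widehat S}-\theta)\to0$ in probability, uniformly over $\mathcal M$.

**Corollary 1.** *Fix $k\ge1$, and let $k\le K\le p/5$ and $p\le n^{c_0}$.*

1. *If $\alpha+\beta>1/2$, some rule with cut-off $K$ makes confounding negligible if and only if $K\to\infty$.*
2. *If $\alpha+\beta\le1/2$ and $s>1/4$, such a rule exists if and only if $K/n^{1-2s}\to\infty$.*
3. *If $s\le1/4$, no such rule exists.*

For example, take one confounder and $\beta=0.3$. If $\alpha=0.21$, an arbitrarily slowly growing list suffices. If $\alpha=0.2$, every successful rule needs $K\gg n^{0.4}$. This requirement then stays the same all the way down to $\alpha=0$.

## 4 Conclusion

We have found the best possible trade-off between the length of a confounder list and the bias it leaves, in an additive model with independent uniform covariates and $s>1/4$. Marginal Bross scores, suitably corrected, are rate-optimal there. The length needed for negligible bias jumps at $\alpha+\beta=1/2$.

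Several questions remain open. Our rule uses the smoothness and the covariate distribution, and we have not studied adaptation to either. The lower bound persists in larger models that allow dependent covariates, but it may not be sharp in them. For $s\le1/4$ we have ruled out negligible bias without finding the exact rate. Finally, our bounds concern adjustment for a selected set. They do not limit estimators of $\theta$ that also use the discarded covariates.

## Web Appendix A

In this appendix, we prove Lemma 1 and Theorem 1. The symbol $\lesssim$ hides constants depending only on $(\alpha,\beta,c_0)$, and $n$ is large.

We first record some facts about the rate. We have $1<\lambda\le c_0\log n$. If $s>1/4$, then $r_3\le n^{-1/2}$, $nr\ge n^{1/(4s+1)}\ge\lambda$, and $r$ is at most a negative power of $n$. For $u>0$ and $L=(nu)^2/x$, rearranging gives
$$u\le\text{the minimum in (1) at }x\iff u\le L^{-s}\min\{L^{-\underline s},(Ke^x)^{-1/2}\},\tag{2}$$
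$$u\le r_3\iff u\le\{(nu)^2/\lambda\}^{-2s}.\tag{3}$$
Both equivalences also hold with the inequalities reversed.

*Proof of Lemma 1.* Condition 2 gives $\mathbb E(\varepsilon\mid E,C)=0$. By independence, $\mathbb E\operatorname{Cov}\{E,g_j(C_j)\mid C_S\}$ equals $\gamma_j$ for $j\notin S$ and zero for $j\in S$. The denominator is at least $\mathbb E\operatorname{Var}(E\mid C)\ge3/16$, and at most $1/4$. Finally, $\tau_j=\mathbb E(O\mid C_j)=\mu+\theta\pi_j+g_j$, and $\phi_j=\operatorname{Cov}(E,\tau_j)/\operatorname{Var}(E)$. ∎

### A.1 A bound for lists

Let $m\ge4K$ be a multiple of $k$, and split $\{1,\dots,m\}$ into $k$ equal blocks. Draw $T=\{t_1,\dots,t_k\}$ by choosing $t_b$ uniformly from block $b$, independently across blocks. Given $T$, let the data have law $\mathbb P_T$. The following is a variant of Fano's inequality for lists.

**Lemma 2.** *Suppose there are laws $\mathbb Q_{T,b}$, not depending on $t_b$, with $\mathrm{KL}(\mathbb P_T\|\mathbb Q_{T,b})\le\frac14\log(m/K)$ for all $T$ and $b$. If $\mathbb E|\widehat S|\le K$ under the joint law of $T$ and the data, then $|T\setminus\widehat S|\ge k/8$ with probability at least $1/7$.*

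*Proof.* Let $y=m/K$, and let $q_b$ be the fraction of block $b$ that lies in $\widehat S$. Define
$$f_b=1\{t_b\in\widehat S\}\log y-\log(1+yq_b).$$
If the data are drawn from $\mathbb Q_{T,b}$, then $t_b$ is independent of $\widehat S$, and so $\mathbb Ee^{f_b}\le1$. The Donsker–Varadhan inequality gives $\mathbb Ef_b\le\frac14\log y$ under the true law.

The average of $\mathbb Eq_b$ over $b$ is at most $1/y$. Averaging over $b$ and applying Jensen's inequality,
$$k^{-1}\mathbb E|T\cap\widehat S|\le\frac14+\frac{\log2}{\log y}\le\frac34 .$$
Thus $|T\setminus\widehat S|$ lies in $[0,k]$ and has mean at least $k/4$, which gives the claim. ∎

### A.2 The least favorable distributions

We use bumps with random signs, as in Ingster and Suslina (2003) and Robins et al. (2009). Let $\psi$ be a nonzero function supported in $[0,1]$, antisymmetric about $1/2$, with $|\psi|\le1$. We use two choices:

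- a fixed *smooth bump*, infinitely differentiable and supported in $(0,1)$;
- the *step bump*, equal to $1$ on $(0,1/2)$ and $-1$ on $(1/2,1)$.

For an integer $L$ and signs $\xi_{jq}$, put
$$h_j(c)=\sum_{q=1}^L\xi_{jq}\,\psi(Lc-q+1),\qquad Z_j=h_j(C_j).$$
Each $Z_j$ has the symmetric law of $\psi(C_1)$. We also introduce an *unobserved* uniform sign $Z_0$, drawn afresh for each subject. With $G=\frac12+\frac14\sin$, and independent noise $\epsilon\sim N(0,1)$, let
$$E\sim\mathrm{Bernoulli}\Big\{G\Big(A\sum_{j\in J_E}Z_j\Big)\Big\},\qquad O=B\sum_{j\in J_O}Z_j+\epsilon .$$
There are three designs for the pair $(J_E,J_O)$:
$$\text{I: }(\{0,\dots,m\},T),\qquad\text{II: }(T,\{0,\dots,m\}),\qquad\text{III: }(T,T).$$

**Lemma 3.** *Let $T\subseteq\{1,\dots,m\}$ have $k$ elements. Suppose that $A,B\in(0,1/2]$, $|J_E|A^2\le1$ and $|J_O|B^2\le1$, and that $AL^\alpha$ and $BL^\beta$ are below a small constant. Suppose the step bump is used only if $s<1/2$. Then, for all signs, the distribution lies in $\mathcal M$ with $\theta=0$, and $\theta_S\gtrsim AB\,|T\setminus S|$ for every $S$.*

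*Proof.* Conditions 1 and 2 hold with $g_j=Bh_j$ for $j\in J_O\setminus\{0\}$. The noise is $\varepsilon=BZ_0+\epsilon$ in design II and $\varepsilon=\epsilon$ otherwise. For $j\in J_E\setminus\{0\}$, symmetry gives
$$\pi_j=\tfrac12+\tfrac14\kappa_j\sin(Ah_j),\qquad\kappa_j=\prod_{i\in J_E\setminus\{j\}}\mathbb E\cos(AZ_i)\in[\tfrac12,1].$$
The other $\pi_j$ are constant. So the confounder set is $T$, and for $j\in T$ we have $\gamma_j=\frac14\kappa_jB\,\mathbb E\{Z_j\sin(AZ_j)\}\gtrsim AB$. Lemma 1 gives the bound on $\theta_S$.

For Condition 3, let $f$ be $h_j$ or $A^{-1}\sin(Ah_j)$, with cosine coefficients $f_l$. It suffices to show that $\sum_l l^{2u}f_l^2\lesssim L^{2u}$ for $u\in\{\alpha,\beta\}$.

For the smooth bump, fix an integer $q>s$. Then $\|f^{(q)}\|_\infty\lesssim L^q$, and $f$ vanishes near $0$ and $1$. Integration by parts gives the bound for $u=q$, and Hölder's inequality gives it for $u<q$.

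For the step bump, the even periodic extension of $f$ has $O(L)$ jumps per period. Hence $\|f(\cdot+v)-f\|_2^2\lesssim Lv$. Parseval's identity with $v=1/(2N)$ gives $\sum_{N\le l<2N}f_l^2\lesssim L/N$. Summing over $N=L,2L,4L,\dots$ proves the bound for $u<1/2$. ∎

For any $T\subseteq\{0,\dots,m\}$, let $\mathbb P_T$ be the law of the $n$ observations, averaged over independent uniform signs $\xi_{jq}$. Define
$$\Delta=B^2(A^2+B^2),\qquad\Delta=A^2(A^2+B^2),\qquad\Delta=(A^2+B^2)^2$$
in designs I, II and III, respectively.

**Lemma 4.** *Let $A,B\le1/2$ and $t\in T\subseteq\{1,\dots,m\}$.*

*(a) In all designs, $\mathrm{KL}(\mathbb P_T\|\mathbb P_{T\setminus\{t\}})\lesssim(n+n^2/L)\Delta$.*

*(b) In designs I and II with the step bump, $\mathrm{KL}(\mathbb P_T\|\mathbb P_{(T\setminus\{t\})\cup\{0\}})\lesssim(n^2/L)\Delta$.*

Part (b) is needed when $L>n$. Its reference law moves the confounding to the unobserved variable, so that the overall association between exposure and outcome is unchanged.

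*Proof of (a).* By convexity, we may condition on all covariates, all values of $Z_0$, and the signs $\xi_{jq}$ with $j\ne t$. Subtract from $O$ the contributions of all variables except $t$, and call the result $\widetilde O$. The data now factorize over the $L$ bins of $C_t$.

Consider a bin with $N$ subjects and sign $\xi$. Given $\xi$, we observe independent variables
$$E_i\sim\mathrm{Bernoulli}\{G(o_i+\xi Az_i)\},\qquad\widetilde O_i\sim N(\xi Bz_i,1),$$
where $o_i$ and $|z_i|\le1$ are known. Let $P_{A,B}$ be their law after averaging over $\xi$. Since $\mathbb E\sum_{\text{bins}}N^2\le n+n^2/L$, it suffices to bound the divergence in a bin by a multiple of $N^2\Delta$.

*Design I.* We compare $P_{A,B}$ with $P_{A,0}$. The exposures have the same law under both. Let $\nu$ be the mean of $\xi$ given the exposures. By Pinsker's inequality, $\mathbb E\nu^2$ is at most twice the mutual information between $\xi$ and the exposures, so $\mathbb E\nu^2\le NA^2$.

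Let $\xi,\xi'$ be independent draws from this conditional law, and let $v=B^2\sum z_i^2\le NB^2$. By Hoeffding's lemma, the conditional divergence is at most
$$\log(1+\chi^2)=\log\mathbb Ee^{\xi\xi'v}\le\nu^2v+v^2/2 .$$
Its mean is at most $N^2B^2(A^2+B^2)$.

*Design II.* We compare $P_{A,B}$ with $P_{0,B}$. Now let $\nu$ be the mean of $\xi$ given the outcomes, so that $\mathbb E\nu^2\le NB^2$. Write
$$G(o_i+\xi Az_i)=G(o_i)+\xi u_i+v_i,\qquad|u_i|\le A/4,\quad|v_i|\le A^2/8,\tag{4}$$
and $w_i=G(o_i)\{1-G(o_i)\}\ge3/16$. Given the outcomes,
$$1+\chi^2=\mathbb E\prod_i\Big\{1+\frac{(\xi u_i+v_i)(\xi'u_i+v_i)}{w_i}\Big\}\le\mathbb E\,e^{\xi\xi'y_1+(\xi+\xi')y_2+y_3},$$
where $0\le y_1\le NA^2$, $|y_2|\le NA^3$ and $y_3\le NA^4$. By Hoeffding's lemma, the logarithm is at most
$$\nu^2y_1+2|\nu y_2|+y_3+(y_1+2|y_2|)^2/2 .$$
Its mean is $\lesssim N^2A^2(A^2+B^2)$.

*Design III.* The chain rule gives $\mathrm{KL}(P_{A,B}\|P_{0,0})=\mathrm{KL}(P_{A,B}\|P_{A,0})+\mathrm{KL}(P_{A,0}\|P_{0,0})$, and the two previous bounds apply. ∎

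*Proof of (b).* Condition as before, but not on $Z_0$, and leave the contribution of $Z_0$ in $\widetilde O$. Let $P$, $Q$ and $R$ be the laws in one bin under $T$, $(T\setminus\{t\})\cup\{0\}$ and $T\setminus\{t\}$.

If $N=1$, then $Z_t$ and $Z_0$ are independent uniform signs, and $Q$ is obtained from $P$ by exchanging them. Hence $P=Q$. For $N\ge2$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|R)+\mathbb E_P\log\frac{dR}{dQ}\le2\,\mathrm{KL}(P\|R)+\log\{1+\chi^2(R\|Q)\}.$$
The first term is $\lesssim N^2\Delta$ by the proof of (a). For the second, convexity lets us condition on $\xi$, which makes the subjects independent. We claim that each subject has $\chi^2\lesssim\Delta$.

In design I, $E$ has the same law under $R$ and $Q$. Given $E$, the sign $Z_0$ has a mean $\nu$ with $|\nu|\le A$. Under $R$, $\widetilde O$ is standard normal, and
$$dQ/dR=e^{-B^2/2}\{\cosh(B\widetilde O)+\nu\sinh(B\widetilde O)\}.$$
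Using the symmetry of $\widetilde O$ and the bound $\operatorname{sech}y\le1-y^2/2+y^4/4$, we get
$$1+\chi^2=e^{B^2/2}\,\mathbb E_R\frac{\operatorname{sech}(B\widetilde O)}{1-\nu^2\tanh^2(B\widetilde O)}\le e^{B^2/2}\big(1-B^2/2+B^4+2A^2B^2\big)=1+O(\Delta).$$

In design II, $\widetilde O$ has the same law under $R$ and $Q$. Given $\widetilde O$, the sign $Z_0$ has mean $\nu=\tanh\{B(\widetilde O-BZ_t)\}$, so $\mathbb E\nu^2\le2B^2$. By (4), the two exposure probabilities differ by at most $|\nu|A+A^2$. Both lie in $[1/4,3/4]$, so $\chi^2\lesssim\Delta$.

A bin therefore contributes $\lesssim N(N-1)\Delta$. Finally, $\mathbb E\sum_{\text{bins}}N(N-1)\le n^2/L$. ∎

### A.3 Proof of Theorem 1

Replacing $k$ by $\min(k,\lfloor1/\bar r\rfloor)$, we may assume that $k\bar r\le1$. For $x\in[1,\lambda]$, let $m$ be the largest multiple of $k$ not exceeding $\max(Ke^x,5K)$. Then
$$4K\le m\le\min(p,2Ke^x),\qquad\log(m/K)\ge x/2 .$$
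By Lemmas 2 and 3, it suffices to find parameters satisfying Lemma 3, with $AB\gtrsim\bar r$ and with divergence at most $x/8$. Below, $c$ is a small constant.

*Case 1: $s>1/4$ and $r=r_1$.* Use design I with $x=1$, the smooth bump, $L=1$, and all signs fixed at $+1$. Take $A=cm^{-1/2}$ and $B=cn^{-1/2}$. Since $k\le1/r\le n$, Lemma 3 applies. Removing $t$ from $T$ gives a divergence of at most $nB^2/2=c^2/2$.

*Case 2: $s>1/4$ and $r=r_2$.* Let $x$ attain the maximum in (1). Put $L_*=(nr)^2/x\ge1$ and $L=\lceil L_*\rceil$, and define
$$A_1=c\min\{L_*^{-\underline s},(Ke^x)^{-1/2}\},\qquad A_2=c^2r/A_1 .$$
By (2), $A_2\le cL_*^{-s}$. By (3) and $r\ge r_3$, we have $L_*^{-2s}\le r$. Hence $A_2\le c\sqrt r\le A_1$. Also, $(m+1)A_1^2\le3c^2$.

If $\alpha\le\beta$, use design I with $(A,B)=(A_1,A_2)$. Otherwise use design II with $(B,A)=(A_1,A_2)$. In both cases the amplitude conditions of Lemma 3 hold, $AB=c^2r$, and $\Delta\le2c^4r^2$.

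If $s<1/2$, use the step bump and Lemma 4(b). If $s\ge1/2$, then (2) gives $L_*\le(nr)^2\le n^2L_*^{-2s}$, so that $L\le n$. We then use the smooth bump and Lemma 4(a). Either way, the reference law does not depend on the removed element, and the divergence is $\lesssim c^4n^2r^2/L\le c^4x$.

*Case 3: $s>1/4$ and $r=r_3$, or $s\le1/4$.* Here $\bar r=\min(r_3,n^{-1/2})$. Use design III with $x=\lambda$, the smooth bump, and
$$A=B=c\sqrt{\bar r},\qquad L=\lceil(n\bar r)^2/\lambda\rceil\le n .$$
By (3), $AL^s\lesssim c$. Also $kA^2\le c^2$, so Lemma 3 applies. By Lemma 4(a), the divergence is $\lesssim c^4n^2\bar r^2/L\le c^4\lambda$. ∎

## Web Appendix B

In this appendix, we prove Theorem 2 and Corollary 1. We begin with a concentration bound.

### B.1 Products of empirical coefficients

Fix $j$ and put $U=O-\theta E$. By Condition 2 and Hoeffding's lemma, each of $E$, $O$ and $U$ is sub-Gaussian given $C_j$, with a bounded parameter. For any such variable $V$ and any finitely supported $f$, it follows that
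$$\operatorname{Var}\Big\{V\sum_lf_le_l(C_j)\Big\}\lesssim\|f\|^2.\tag{5}$$

For finitely supported weights $w_l\ge0$, write
$$\langle x,y\rangle_w=\sum_lw_lx_ly_l,\qquad w_*=\max_lw_l,\qquad W^2=\sum_lw_l^2,\qquad\Lambda=\sum_lw_l .$$

**Lemma 5.** *Let $X$ and $Y$ be empirical coefficient vectors of variables in $\{E,O,U\}$, computed on different folds, with means $a$ and $b$. Put $d=\|a\|_w+\|b\|_w$. Then*
$$\operatorname{Var}\langle X,Y\rangle_w\lesssim w_*d^2/n+W^2/n^2 .$$
*For $1\le x\le\log^2n$, with probability $1-O(e^{-x})$,*
$$|\langle X,Y\rangle_w-\langle a,b\rangle_w|\lesssim d\Big(\sqrt{\frac{w_*x}n}+\frac{\sqrt\Lambda\,x}n\Big)+\frac{W\sqrt x+w_*x}n+\frac{\Lambda\log^8n}{n^2},$$
$$\|X-a\|_w+\|Y-b\|_w\lesssim\sqrt{\Lambda x/n}.$$

*Proof.* We use two published inequalities, for samples of size $N$.

(i) If i.i.d. centered vectors in a Hilbert space satisfy $\mathbb E\|\zeta\|^q\le q!\,\kappa^q/2$ for all integers $q\ge2$, then their average has norm at most $\kappa(\sqrt{2x/N}+2x/N)$ with probability at least $1-2e^{-x}$ (Pinelis and Sakhanenko, 1985).

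(ii) Let $h(\zeta,\zeta')$ be bounded and centered in each argument. With probability $1-O(e^{-x})$, its average over all pairs from two independent i.i.d. samples is at most a universal multiple of
$$\|h\|_2\frac{\sqrt x}N+\|h\|_{L^2\to L^2}\frac xN+h_*\frac{x^{3/2}}{N^{3/2}}+\|h\|_\infty\frac{x^2}{N^2}.$$
Here $h_*^2$ is the supremum of the second moment of $h$ when either argument is held fixed (Giné et al., 2000, Theorem 3.3).

The last claim of the lemma follows from (i) with $\kappa\lesssim\sqrt\Lambda$. For the others, write
$$\langle X,Y\rangle_w-\langle a,b\rangle_w=\langle a,Y-b\rangle_w+\langle X-a,b\rangle_w+\langle X-a,Y-b\rangle_w .$$
The variance bound follows from (5) and the independence of the folds.

For the tail bound, set the variables to zero when they exceed $\log^2n$ in absolute value. This changes the data with probability $O(e^{-\log^2n})$. By Bessel's inequality, it changes $a$ and $b$ by $O(n^{-2})$ in norm, which the stated bound absorbs. The conditional moment bounds and (5) still hold.

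The function $f=\sum_lw_la_le_l$ has $\|f\|_2\le\sqrt{w_*}\|a\|_w$ and $\|f\|_\infty\le\sqrt{2\Lambda}\|a\|_w$. Bernstein's inequality therefore bounds $\langle a,Y-b\rangle_w$ as claimed, and likewise $\langle X-a,b\rangle_w$.

The last term is an average of $h=\langle\zeta,\zeta'\rangle_w$, where $\zeta$ and $\zeta'$ are the centered coefficient vectors of single subjects. By (5), their covariance operators have bounded norm. Hence
$$\|h\|_2\lesssim W,\qquad\|h\|_{L^2\to L^2}\lesssim w_*,\qquad h_*\lesssim W\log^2n,\qquad\|h\|_\infty\lesssim\Lambda\log^4n .$$
Apply (ii). Its third term is dominated by its first, because $x\log^2n\lesssim\sqrt n$. ∎

### B.2 Proof of Theorem 2

Let $D\ge3$ be a constant, to be chosen from $\delta$, and let $H$ be a sufficiently large multiple of $D$. Hidden constants do not depend on $D$ or $H$. For large $n$ we have $D\lambda\le\log^2n$.

By independence of the covariates and Bessel's inequality, $\sum_j\|a_j\|^2\le1/4$. Also $\sum_j\|b_j\|^2\le1$. Let $v_j$ be the coefficient vector of the variable $V$ in Step 1 of the algorithm, so that $v_j$ is $a_j$ or $b_j+\theta a_j$. Then
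$$\sum_j\|v_j\|^2\le3,\qquad\sum_ll^{2\underline s}v_{jl}^2\le4 .$$
Put $\rho_{ji}=\mathbb E\widehat\rho_{ji}=\sum_{L_i<l\le M}l^{-2s}v_{jl}^2$. By (3), we have $L_i\ge L_I\ge1$ and $L_I^{-2s}\le r$.

*Part 1: few covariates need many basis functions.* Apply Lemma 5 to $\widehat\rho_{ji}$ with $x=D\lambda$. Since $s>1/4$,
$$w_*\le r,\qquad W\sqrt\lambda/n\lesssim L_I^{-2s}\sqrt{L_I\lambda}/n\le r^2 .$$
Moreover, $\Lambda\lesssim(1+M^{1-2s})\log n$ and $M^{-2s}=r^2$. So
$$\frac{\Lambda}{n^2r^2}\lesssim\Big\{\frac1{(nr)^2}+\frac M{n^2}\Big\}\log n .$$
This is at most a negative power of $n$, because $nr\ge n^{1/(4s+1)}$ and $M\le n^{4/(4s+1)}$.

Using $d=2\sqrt{\rho_{ji}}$ and the arithmetic–geometric mean inequality, we conclude that
$$|\widehat\rho_{ji}-\rho_{ji}|\le\rho_{ji}/2+Hr^2/2$$
with probability $1-O(e^{-D\lambda})$. On this event, $\widehat\rho_{ji}>Hr^2$ implies $\rho_{ji}>Hr^2/3$.

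Since $r\ge r_2$, (2) gives either $L_i^{-2\sigma}\le r^2$ or $L_i^{-2s}\le r^2Ke^{x_i}$. In the first case, $\rho_{ji}\le4r^2$ for all $j$. In the second, $\sum_j\rho_{ji}\le3r^2Ke^{x_i}$. In both cases,
$$\sum_jP(\widehat\rho_{ji}>Hr^2)\lesssim Ke^{x_i}/H+pe^{-D\lambda}\lesssim Ke^{x_i}/D .$$
Taking $i=0$ gives $\mathbb E|F|\lesssim K/D$.

If $i(j)=i<I$, then $\widehat\rho_{j,i+1}>Hr^2$, and $x_{i+1}\le2x_i$. For $i=I$, note that $p=Ke^{x_I}$. Thus, for every $i$,
$$\mathbb E\,\#\{j\notin F:i(j)=i\}\lesssim Ke^{2x_i}.\tag{6}$$

*Part 2: the list $S(\theta)$ is short.* Condition on the first two folds. Take $j\notin T\cup F$ with $i(j)=i$. The means of $X_j$ and $Y_j(\theta)$ are truncations of $a_j$ and $b_j$, one of which is zero. Put
$$d_j=\|a_j\|+\|b_j\|,\qquad x=D\min\{x_i,1/(Kd_j^2)\}.$$
If $x\ge1$, Lemma 5 with $w_l=1\{l\le L_i\}$ shows that, with probability $1-O(e^{-x})$,
$$\Gamma_j(\theta)\lesssim d_j\sqrt{\frac xn}+(1+d_j\sqrt x)\frac{\sqrt{L_ix}}n+\frac xn+\frac{L_i\log^8n}{n^2}\lesssim Dr .$$
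Here we used $d_j\sqrt x\le\sqrt{D/K}$, $r\ge r_1$, $L_ix\le D(nr)^2$, $\lambda\le nr$ and $r\log^8n\le1$. Therefore
$$P\{\Gamma_j(\theta)>Hr\}\lesssim e^{-Dx_i}+Kd_j^2/D .$$
This bound is trivial if $x<1$. Summing over $j$ and using (6), we obtain
$$\mathbb E|S(\theta)\setminus T|\lesssim K/D+K\sum_ie^{-(D-2)x_i}\lesssim K/D.\tag{7}$$

*Part 3: omitted confounders are weak.* Fix $j\in T$. We first bound the part of $\gamma_j$ above the truncation point. The Cauchy–Schwarz inequality and Condition 3 give
$$\sum_{l>L_i}|a_{jl}b_{jl}|\le\sqrt{\rho_{ji}}+L_i^{-2s}+M^{-s}\le\sqrt{\rho_{ji}}+2r.\tag{8}$$
The term $L_i^{-2s}$ is needed only when $\alpha>\beta$, where we use $|b_{jl}|\le|v_{jl}|+|a_{jl}|$.

Let $\eta_i=(x_i/\lambda)^{2s}$. Then $\sum_i\eta_i\lesssim1$ and $L_i^{-2s}\le\eta_ir$. Lemma 5 gives $\operatorname{Var}\widehat\rho_{ji}\lesssim\eta_ir^2(\rho_{ji}+r^2)$. If $\rho_{ji}>2Hr^2$, Chebyshev's inequality yields
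$$\sqrt{\rho_{ji}}\;P(\widehat\rho_{ji}\le Hr^2)\lesssim\eta_ir^2/\sqrt{\rho_{ji}}\le\eta_ir .$$
Summing over $i$,
$$\mathbb E\big[\sqrt{\rho_{j,i(j)}}\,;\ j\notin F\big]\lesssim\sqrt H\,r.\tag{9}$$

Now condition on the first two folds, with $j\notin F$. Write $X=X_j$ and $Y=Y_j(\theta)$, with means $a$ and $b$. If $j\notin S(\theta)$, then $|\langle X,Y\rangle|\le Hr$ and $\|X\|,\|Y\|\le Hr\sqrt n$. We use the identity
$$\langle a,b\rangle=\langle X,Y\rangle-\langle X,Y-b\rangle-\langle X-a,b\rangle .$$
By (5) and the independence of $X$ and $Y$,
$$\mathbb E\big[|\langle a,b\rangle|\,;\ j\notin S(\theta)\big]\lesssim Hr+n^{-1/2}\|b\|\,P(\|Y\|\le Hr\sqrt n).$$
By the triangle inequality,
$$\|b\|\,P(\|Y\|\le Hr\sqrt n)\le Hr\sqrt n+\mathbb E\|Y-b\|\lesssim Hr\sqrt n,$$
since $\mathbb E\|Y-b\|^2\lesssim L_0/n=nr^2$. Combining this with (8) and (9) gives
$$\mathbb E\sum_{j\in T\setminus S(\theta)}|\gamma_j|\lesssim Hkr.\tag{10}$$

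*Part 4: conclusion.* Take $D$ to be a large multiple of $1/\delta$. By (7), (10) and Markov's inequality, with probability at least $1-\delta$ we have both
$$|S(\theta)\setminus T|\le K/4\qquad\text{and}\qquad\sum_{j\in T\setminus S(\theta)}|\gamma_j|\lesssim Hkr/\delta .$$
Since $k\le K/4$, the first inequality gives $|S(\theta)|\le K/2$. Hence $S(\theta)\subseteq\widehat S$, and Lemma 1 gives $|\theta_{\widehat S}-\theta|\lesssim Hkr/\delta$. Finally, the Cauchy–Schwarz inequality gives $\sum_j|\gamma_j|\le1/2$, so the residual confounding is always at most $8/3$. ∎

### B.3 Proof of Corollary 1

The third claim follows directly from Theorem 1. Suppose now that $s>1/4$. Theorem 1 shows that $\sqrt n\,r\to0$ is necessary. This condition implies $K\to\infty$, so Theorem 2 applies, and letting $\delta\to0$ slowly shows that it is also sufficient.

We have $\sqrt n\,r_3\to0$ and $\sqrt n\,r_1=K^{-1/2}$. If $\sigma>1/2$, the first entry in (1) is $o(n^{-1/2})$ uniformly in $x$. This proves the first claim.

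If $\sigma\le1/2$, the first entry in (1) is at least $n^{-1/2}$ for every $x$. The second entry, multiplied by $\sqrt n$, equals
$$\big(x^{2s}e^{-x}\,n^{1-2s}/K\big)^{1/(4s+2)}.$$
The factor $x^{2s}e^{-x}$ is bounded on $[1,\infty)$ and equals $e^{-1}$ at $x=1$. Thus $\sqrt n\,r_2\to0$ if and only if $K/n^{1-2s}\to\infty$. Since $s\le1/2$, this also forces $K\to\infty$, which proves the second claim. ∎
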